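\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Settle}{\textsc{Settle}}
\newcommand{\Run}{\textsc{Run}}
\newcommand{\Offer}{\textsc{Offer}}
\newcommand{\Finish}{\textsc{Finish}}

\title{Local search for Boolean valued constraint satisfaction without long cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dynamic programming solves valued constraint satisfaction problems (VCSPs) of bounded treewidth, yet every ascent from some initial assignment can be exponentially long.
I show that for Boolean variables this requires long cycles in the constraint graph.
If every block (biconnected component) has at most $k$ variables, then every assignment has an ascent of length $O(2^k n/k)$ to a local peak, which is optimal up to a constant factor.
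If no cycle is longer than $c$, then every assignment has an ascent of length at most $g(c)\,n^2$.
Both bounds hold for all weights and arities, and the second implies the conjecture that Boolean VCSPs of constant treedepth have polynomial ascents.
In the other direction, adding one binary constraint to a chain of constant-size blocks can make all ascents from an initial assignment exponential.
Thus, when edges may be replaced by gadgets of bounded size, a minor-closed class of graphs guarantees short ascents for Boolean VCSPs exactly when its cycles have bounded length.
\end{abstract}

\section{Introduction}

Kaznatcheev, Cohen, and Jeavons~\cite{KCJ} proved that when the constraint graph of a Boolean valued constraint satisfaction problem (VCSP) is a tree, all ascents have at most quadratic length.
Slightly beyond trees, particular local search algorithms can be slow~\cite{HL,KCJ}.
The more basic question is then whether a short ascent exists at all.
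If it does not, then no rule for choosing among improving steps can help.

Since dynamic programming solves VCSPs of bounded treewidth~\cite{BB}, it is natural to hope that they also have short ascents.
The first version of Kaznatcheev's paper on treedepth~\cite{K} claimed this, and the revised version withdraws the claim.
All ascents are exponential, from a suitable initial assignment, in the bounded-pathwidth constructions of Monien and Tscheuschner~\cite{MT} and of Michel and Scott~\cite{MS}.
Kaznatcheev and Volgering~\cite{KV} brought the pathwidth down to three.
Heimann, Hoang, and Hougardy obtained the same behaviour for Boolean constraint graphs of degree three~\cite{HHH2} and for paths of five-valued variables~\cite{HHH1}.

Positive results are scarcer.
Cohen et al.~\cite{CJKMV} found linear ascents in Boolean VCSPs of treedepth three or of bounded vertex cover number, and they conjecture that constant treedepth guarantees a polynomial ascent (see also~\cite{K}).
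But bounding either parameter forbids long paths, so neither accounts even for trees.

I show that for Boolean variables it is enough to forbid long cycles.

\begin{itemize}
\item In Section~\ref{sec:blocks}, I show that if all cut vertices are Boolean, then some ascent is shorter than twice the total size of the tables that dynamic programming builds on the blocks of the constraint graph.
For Boolean blocks of at most $k$ variables, this matches the snake-in-the-box lower bound of~\cite{K} up to a constant factor.
\item In Section~\ref{sec:cycles}, I allow blocks of any size.
A Boolean VCSP with no cycle longer than $c$ has an ascent of length at most $g(c)\,n^2$ from every assignment.
The Boolean case of the conjecture of Cohen et al.\ is a special case.
\item In Section~\ref{sec:ring}, I close a chain of Boolean blocks, each with at most $38$ variables, by one extra binary constraint.
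This takes the shortest ascent from linear to exponential.
It also gives a dichotomy for minor-closed classes with bounded gadgets on their edges.
\item In Section~\ref{sec:three}, I show that both upper bounds fail for three-valued variables.
\end{itemize}

Kaznatcheev and Volgering~\cite{KV} describe two channels between consecutive gadgets of their construction: one drives the next gadget, and the other makes the driver wait.
The first result shows that, in a chain of bounded gadgets, one Boolean variable cannot do both jobs.
The third shows that it can once the chain is closed into a ring.

\section{Background}

I use the terminology of~\cite{K}.
A VCSP has $n$ variables with finite domains $D_v$, and a set of constraints.
A constraint is an integer-valued function of the variables in its \textbf{scope}.
The \textbf{fitness} $f(x)$ of an assignment $x$ is the sum of the constraints.
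A variable is \textbf{Boolean} if it has two values, and a VCSP is Boolean if all of its variables are.

A \textbf{step} changes the value of one variable.
Its \textbf{gain} is the change in fitness, and it is \textbf{improving} if the gain is positive.
A \textbf{local solution} (or local peak) is an assignment with no improving step.
An \textbf{ascent} is a sequence of improving steps that ends at a local solution, and its length is the number of steps.

The \textbf{constraint graph} joins two variables when they share a scope.
A \textbf{cut vertex} is a vertex whose deletion increases the number of components.
A \textbf{block} is a maximal connected subgraph with no cut vertex of its own, so it is an isolated vertex, a bridge, or a maximal $2$-connected subgraph.
I write $D_B=\prod_{v\in B}D_v$ for the set of assignments to a block $B$.
The \textbf{circumference} of a graph is the length of its longest cycle, or $2$ if it has no cycle.

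A rooted tree on the vertices of a connected graph is a \textbf{treedepth-decomposition} if every edge of the graph joins a vertex to one of its ancestors.
The root has depth $1$, and the \textbf{treedepth} is the least possible maximum depth.
Every depth-first search tree is a treedepth-decomposition, and a graph of treedepth $d$ has no path on $2^d$ vertices~\cite{NO}.
So bounded treedepth implies bounded circumference, while trees show that the converse is false.
I will also use the theorem of Bria\'nski et al.~\cite{BJMMSS} that the treedepth of a $2$-connected graph is at most its circumference.

\section{Short ascents exist with small blocks}
\label{sec:blocks}

Across Boolean cut vertices, the best ascent keeps pace with dynamic programming.

\begin{theorem}
\label{thm:blocks}
Suppose that every cut vertex of the constraint graph of a VCSP is Boolean.
Then from every initial assignment there is an ascent of length less than $2\sum_B|D_B|$, where the sum is over the blocks.

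In particular, if the VCSP is Boolean and every block has at most $k\geq2$ variables, then there is an ascent of length less than $2^{k+1}n/(k-1)$.
\end{theorem}

When $k$ divides $n$, Kaznatcheev~\cite[Proposition~1]{K} uses the snakes of Wojciechowski~\cite{W} on $n/k$ disjoint sets of $k$ variables to force every ascent from $0^n$ to take at least $\frac{9}{64}2^kn/k$ steps.
So the worst case for Boolean blocks of size $k$ is $\Theta(2^kn/k)$.

The proof treats the two sides of a cut vertex differently.
The side farther from a fixed root moves only when this helps the cut vertex to flip.
The side nearer to the root waits until the cut vertex has stopped flipping.
Together, these rules will keep each block from returning to an assignment once its own variables have moved.

\subsection{The ascent}

Components can be handled one after another, so assume that the constraint graph is connected.
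Choose a root block.
Every other block $B$ has an \textbf{anchor}: the cut vertex next to $B$ on the way to the root, in the tree of blocks and cut vertices.
A block \textbf{owns} all of its variables except its anchor, so every variable has exactly one owner.
The \textbf{children} of $B$ are the blocks anchored at variables that $B$ owns.
The variables \textbf{below} a cut vertex $v$ are those owned by the blocks anchored at $v$ or by their descendants.

A scope with at least two variables is a clique, so it lies in exactly one block.
Assign its constraint to that block, and assign each unary constraint to the owner of its variable.
This writes $f=\sum_Bf_B$, where $f_B$ depends only on the variables of $B$.
The \textbf{$B$-gain} of a change is its effect on $f_B$.

Fix an order on each domain and on the variables of each block.
The following procedures are then deterministic.

\begin{description}
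\item[$\Settle(v)$.]
If $v$ is not a cut vertex and has an improving step, change it to its first best value.

If $v$ is a cut vertex, repeat the following.
Work out the result of calling $\Offer(B')$ for every block $B'$ anchored at $v$.
If flipping $v$ would then be improving, carry out these calls and flip $v$.
Otherwise, stop without carrying them out.

\item[$\Run(B)$.]
Proceed in \textbf{rounds}.
A round calls $\Settle(v)$ for each variable $v$ owned by $B$, in order.
A call after which $v$ has a different value than before is a \textbf{move} of $B$.
Stop after the first round with no move.

\item[$\Offer(B)$.]
Work out the result of $\Run(B)$.
If it would strictly increase the $B$-gain of flipping the anchor of $B$, carry it out and call it a \textbf{push} by $B$.
Otherwise, do nothing.

\item[$\Finish(B)$.]
Carry out $\Run(B)$, and then call $\Finish$ on each child of $B$.
\end{description}

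The recursion descends the tree of blocks, and every step is improving, so all four procedures terminate.
The ascent is given by calling $\Finish$ on the root block.
From now on, I count only the calls, rounds, moves and pushes that are really carried out.

For a cut vertex $v$ owned by $B$, let $\gamma_v$ be the current $B$-gain of flipping $v$.
Let $\psi_v$ be the sum, over the blocks $B'$ anchored at $v$, of the $B'$-gain that flipping $v$ would have after $\Offer(B')$.
Then $\psi_v$ depends only on $v$ and the variables below it, and
\begin{equation}
\label{eq:settle}
\text{$\Settle(v)$ keeps flipping $v$ exactly as long as $\gamma_v+\psi_v>0$.}
\end{equation}

\begin{lemma}
\label{lem:peak}
The final assignment is a local solution.
\end{lemma}

\begin{proof}
Let $B$ own $v$, and consider the end of the run in $\Finish(B)$.
No variable of $B$ changes after this time.
The last round had no move, so $\Settle(v)$ would now do nothing.
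If $v$ is not a cut vertex, this means that it has no improving step.

If $v$ is a cut vertex, then $\gamma_v+\psi_v\leq0$.
Each block $B'$ anchored at $v$ gets its final assignment from one more $\Run(B')$.
By definition, the $B'$-gain of flipping $v$ after $\Run(B')$ is at most what it would be after $\Offer(B')$.
So the final gain of flipping $v$ is at most $\gamma_v+\psi_v\leq0$.
\end{proof}

\subsection{Its length}

The \textbf{trace} of a block $B$ is the sequence of assignments to $B$ that starts at the initial one and is updated after each move of $B$ and each flip of its anchor.
The intermediate flips inside a call of $\Settle(v)$, for $v$ owned by $B$, do not appear in the trace.
The function $f_B$ need not increase along the trace, but the following substitute holds.

\begin{lemma}
\label{lem:return}
If a stretch of the trace of $B$ begins and ends at the same assignment, then it contains no move.
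\end{lemma}

\begin{proof}
Consider the $B$-gains of the three kinds of change in the trace.

First, let $v$ be a variable of $B$ that is not a cut vertex.
All of its constraints belong to $f_B$, so each of its moves has positive $B$-gain.

Second, take two consecutive flips of the anchor, with $B$-gains $\delta_1$ and $\delta_2$.
Just after the first, flipping the anchor back has $B$-gain $-\delta_1$.
Before the second, $B$ can change only by a push, which increases this gain.
So $\delta_1+\delta_2\geq0$.

Third, let $v$ be a cut vertex owned by $B$.
Say that a call of $\Settle(v)$ is active if it flips $v$ at least once.
Between consecutive active calls, neither $v$ nor any variable below it changes, so $\psi_v$ is constant.
By~\eqref{eq:settle}, $\gamma_v$ is strictly larger at the start of an active call than it was at the end of the previous one.
A call with an even number of flips leaves $\gamma_v$ unchanged, and a move negates it.
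So two consecutive moves of $v$, with $B$-gains $\delta_1$ and $\delta_2$, satisfy $\delta_2>-\delta_1$.

Now take a stretch that begins and ends at the same assignment.
Every cut vertex is Boolean, so it changes an even number of times in the stretch.
Pair its first change with its second, its third with its fourth, and so on.
Each pair of anchor flips has nonnegative total $B$-gain.
Each other pair, and each unpaired move, has positive total $B$-gain.
Since the $B$-gains over the stretch add up to zero, there is no move.
\end{proof}

Let $\mu_B$ and $\pi_B$ be the numbers of moves and pushes of $B$.

\begin{lemma}
\label{lem:length}
The ascent has length at most $\sum_B(\mu_B+2\pi_B)$.
\end{lemma}

\begin{proof}
Each step of a variable that is not a cut vertex is a move.
Consider a call of $\Settle(v)$ that flips a cut vertex $j\geq1$ times and includes $p$ pushes by blocks anchored at $v$.
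There is such a push between any two consecutive flips, since otherwise the second would simply undo the first.
So $j\leq p+1$.
If $j$ is odd, then the call is a move and $j\leq1+2p$.
If $j$ is even, then $p\geq1$ and $j\leq2p$.
Now sum over all calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
By Lemma~\ref{lem:return}, the assignments to $B$ just after its moves are distinct from each other and from the initial one.
So $\mu_B<|D_B|$.

Every push by $B$ contains a move, and it is followed in the trace by a flip of the anchor.
Take the assignments to $B$ just before and just after that flip.
By Lemma~\ref{lem:return}, these $2\pi_B$ assignments are all distinct, so $2\pi_B\leq|D_B|$.
Lemmas~\ref{lem:peak} and~\ref{lem:length} now give the first claim.

For the second, a Boolean block of size $s\geq2$ owns at least $s-1$ variables, and $2^s/(s-1)$ is nondecreasing for integers $s\geq2$.
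An isolated variable contributes $2\leq2^k/(k-1)$.
So $\sum_B|D_B|\leq2^kn/(k-1)$.
\end{proof}

\section{Short ascents exist without long cycles}
\label{sec:cycles}

The same ascent is short even when the blocks are large, provided that their cycles are short.

\begin{theorem}
\label{thm:cycles}
There is a computable function $g$ with the following property.
In every Boolean VCSP on $n$ variables whose constraint graph has circumference at most $c$, there is an ascent of length at most $g(c)\,n^2$ from every initial assignment.
\end{theorem}

A graph of treedepth $d$ has circumference at most $2^d$.
So Theorem~\ref{thm:cycles} confirms the conjecture of Cohen et al.~\cite{CJKMV} for Boolean VCSPs.

For each block $B$, take a depth-first search tree of $B$ rooted at its anchor, or at any vertex if $B$ is the root block.
The block has treedepth at most $c$, so this tree has depth at most $d=2^c$.
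Order the variables of $B$ by nondecreasing depth, and use this order in the rounds of $\Run(B)$.

List the rounds of $B$ from all of its runs in chronological order, and let $N_B$ be their number.
Only the last round of a run lacks a move, and every run except the one in $\Finish(B)$ is a push, which has a move.
Hence
\begin{equation}
\label{eq:rounds}
2\pi_B\leq N_B,\quad\text{and any three consecutive rounds of $B$ contain a move.}
\end{equation}

The danger is that each push by a child could lead to many more rounds of $B$.
Even a constant factor could compound exponentially along a chain of blocks.
The next lemma rules this out: $B$ soon stops unless its children push more than once per round on average.

\begin{lemma}
\label{lem:sparse}
There is a number $N(d)$, computable from $d$, with the following property.
Consider the last $M$ rounds of $B$.
Suppose that, for every $T\leq M$, the first $T$ of these rounds contain at most $T$ pushes by children of $B$.
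Then $M\leq N(d)$.
\end{lemma}

The first part of the proof adapts the standard idea of grouping the subtrees of a treedepth-decomposition into finitely many types~\cite{NO,GH}.

\begin{proof}
Number these rounds $1,\ldots,M$.
For a vertex $t$ of the search tree of $B$, let $S_t$ consist of $t$ and its descendants in that tree.
Say that $t$ \textbf{fires} in a round if the round includes a push by a block anchored in $S_t$.
For $t$ other than the root, let $\varphi(t)$ be the first of these rounds in which $t$ fires, or $\infty$ if there is none.
For the root, put $\varphi=0$.

The set $A(T)=\{t:\varphi(t)\leq T\}$ is closed under taking ancestors.
Each push adds at most $d$ vertices to it, so
\begin{equation}
\label{eq:size}
|A(T)|\leq1+dT.
\end{equation}

\emph{Until it fires, each subtree is a small automaton.}
Let $t$ be a vertex other than the root.
Until $t$ fires, nothing changes below any cut vertex in $S_t$.
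The neighbours of $S_t$ in the rest of $B$ are ancestors of $t$, and in each round these take their values before $S_t$ is processed.
So the effect of a round on $S_t$, including whether $t$ fires, is determined by the assignment to $S_t$ before the round and the assignment to the ancestors of $t$ after the round.

This defines a deterministic automaton $\mathcal A_t$.
Its letters are the assignments to the ancestors of $t$, so there are at most $2^d$ of them.
It starts at the assignment that $S_t$ has before round $1$.
Its states are the assignments to $S_t$ that some word reaches without firing, together with an absorbing state for having fired.

I claim that the number of states is bounded in terms of $d$ alone.
Let $F(s)$ be a computable bound on the number of isomorphism types of such automata with at most $s$ states, over any one alphabet of at most $2^d$ letters.
Here isomorphisms preserve the letters, the start state and the absorbing state.
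If $t$ is a leaf, then $\mathcal A_t$ has at most three states.
Otherwise, suppose that the automata of the children of $t$ have at most $s$ states each.
They all read the same word, so isomorphic ones are always in corresponding states.
A non-absorbing state of $\mathcal A_t$ is therefore determined by the value of $t$ and one state for each type.
So $\mathcal A_t$ has at most $2s^{F(s)}+1$ states, and the claim follows by induction on height.

Let $s$ now denote the resulting bound for all vertices, and let $F=F(s)$.
Siblings with isomorphic automata first fire in the same round.
Hence
\begin{equation}
\label{eq:few}
\text{$\varphi$ takes at most $F$ values on the children of any one vertex.}
\end{equation}

\emph{Each firing time bounds the next.}
Let $0=T_0<T_1<\cdots<T_m$ be the finite values of $\varphi$, and put $T_{m+1}=M+1$.
Fix $j\leq m$.
Consider the $T_{j+1}$ assignments that $B$ has before round $1$ and after each of the rounds $1,\ldots,T_{j+1}-1$.

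No vertex outside $A(T_j)$ fires in these rounds.
So each of these assignments is determined by giving, for every $t\in A(T_j)$, the value of $t$ and one state for each type among its children outside $A(T_j)$.
That leaves at most $(2s^F)^{|A(T_j)|}$ possibilities.
By~\eqref{eq:rounds} and Lemma~\ref{lem:return}, assignments that are at least three rounds apart are distinct.
With~\eqref{eq:size}, this gives $T_{j+1}\leq3(2s^F)^{1+dT_j}$.
Thus $T_j\leq U_j$ for all $j\leq m+1$, where
\[
U_0=0,\qquad U_{j+1}=3(2s^F)^{1+dU_j}.
\]

\emph{There are boundedly many firing times.}
For $1\leq j\leq m$, let $e_j\in\{2,\ldots,d\}$ be the least depth of a vertex $t$ with $\varphi(t)=T_j$.
I will define nondecreasing functions $H_d,\ldots,H_1$, which depend only on $d$ and satisfy $H_e(i)\geq i$, such that for $0\leq i\leq j\leq m$:
\begin{equation}
\label{eq:H}
\text{if $e_{i+1},\ldots,e_j$ all exceed $e$, then $j\leq H_e(i)$.}
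\end{equation}
For $e=d$, the list must be empty, so take $H_d(i)=i$.

Let $e<d$, and suppose that $e_{i+1},\ldots,e_j$ all exceed $e$.
Then every vertex of depth $e$ in $A(T_j)$ is already in $A(T_i)$.
So if $i<j'\leq j$ and $e_{j'}=e+1$, then $T_{j'}$ is the value of $\varphi$ on a child of a vertex in $A(T_i)$.
By~\eqref{eq:size} and~\eqref{eq:few}, there are at most $K=F\cdot(1+dU_i)$ such indices $j'$.
They cut the list into at most $K+1$ pieces, in each of which all entries exceed $e+1$.
So~\eqref{eq:H} holds if $H_e(i)$ is the result of applying the map $z\mapsto H_{e+1}(z)+1$ to $i$ a total of $K+1$ times.

Every $e_j$ exceeds $1$, so $m\leq H_1(0)$.
Therefore $M<T_{m+1}\leq U_{H_1(0)+1}$, and this last number serves as $N(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
Fix a block $B$, and let $P(i)$ be the number of pushes by its children during its first $i$ rounds.
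Choose $i\in\{0,\ldots,N_B\}$ to maximize $P(i)-i$.
Then $P(i+T)-P(i)\leq T$ for every $T\leq N_B-i$, so Lemma~\ref{lem:sparse} gives $N_B-i\leq N(d)$.
Also $i\leq P(i)$, because $P(0)=0$.
Hence
\[
N_B\leq N(d)+\sum_{B'\text{ child of }B}\pi_{B'}.
\]
There are at most $n$ blocks, and $\pi_{B'}\leq N_{B'}/2$ by~\eqref{eq:rounds}.
Summing over all blocks gives $\sum_BN_B\leq2nN(d)$.

A round has at most $n$ moves.
So by Lemmas~\ref{lem:peak} and~\ref{lem:length}, we have an ascent of length at most $(n+1)\sum_BN_B\leq4N(d)\,n^2$.
Take $g(c)=4N(2^c)$.
\end{proof}

The procedures look ahead, but this does not make the ascent hard to find.

\begin{proposition}
\label{prop:compute}
Given the constraints as tables, the ascents of Theorems~\ref{thm:blocks} and~\ref{thm:cycles} can be computed in time polynomial in the input size and the respective length bound.
\end{proposition}

\begin{proof}
Before $\Finish(B)$ is called, the variables owned by a non-root block $B$ and its descendants change only through one $\Offer(B)$ before each flip of the anchor of $B$.
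So the $B$-gain $\delta_B(j)$ of the $j$th flip of the anchor is determined by $j$ and the initial assignment.
Once two consecutive offers do nothing, all later ones do nothing, and $\delta_B$ has period two from then on.

The bounds on moves, pushes and rounds for $B$ and its descendants did not use that the flips of the anchor of $B$ are improving.
So they still hold if we flip this anchor any number of times, calling $\Offer(B)$ before each flip.
They also cover a run that $\Offer(B)$ discards, since we can regard it as the final run.

Now compute the sequences $\delta_B$ from the leaves to the root, stopping each when two consecutive offers do nothing.
To simulate $\Settle(v)$, keep a count of the flips of $v$ and read $\psi_v$ from the sequences already computed.
No recursive look-ahead is needed.
Finally, simulate $\Finish$ from the root, and expand each push into its recorded steps.
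\end{proof}

\section{All ascents are long with one long cycle}
\label{sec:ring}

A single extra edge can destroy the guarantee of Theorem~\ref{thm:blocks}.

\begin{theorem}
\label{thm:ring}
For every $L\geq2$, there is a Boolean VCSP on fewer than $37L$ variables, with constraints of arity at most $38$ and weights of $O(L)$ bits, such that:
\begin{enumerate}
\item from a designated initial assignment, every ascent has length at least $2^{L-2}$; and
\item deleting one binary constraint leaves a constraint graph in which every block has at most $38$ variables.
\end{enumerate}
\end{theorem}

As in the doubling constructions of~\cite{MT,MS,KV,HHH1}, each gadget serves the next one twice for each time that it is served.
Here, though, neighbouring gadgets share only one bit, and they take turns by passing a token around a ring.
A gadget asks for service by passing the token backwards.

\subsection{The constraints}

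There are \textbf{link} variables $m_0,\ldots,m_L$, arranged from left to right.
For $1\leq i\leq L$, \textbf{cell} $i$ is a single constraint on $m_{i-1}$, $m_i$ and some private variables.
Put
\[
w=15L+1,\qquad\lambda_i=15(L-i),\qquad h_i=2^{L-1-i}w\qquad(0\leq i<L).
\]
The \textbf{closing constraint} has value $w$ if $m_0\neq m_L$, and $0$ otherwise.

Each cell has a set of \textbf{modes}.
A mode consists of a name, a type and a phase $a\in\{0,1\}$.
For $i<L$, there are four types.
Each type has a left level $\ell$, a right level $r$, a bit $\beta$, and a base value $b=-r-\beta h_i$:
\[
\begin{array}{l|ccc}
\text{type}&\ell&r&\beta\\\hline
\text{keep}_0&\lambda_{i-1}&\lambda_i&0\\
\text{keep}_1&\lambda_{i-1}&\lambda_i&1\\
\text{drain}&\lambda_{i-1}&\lambda_i+h_i&0\\
\text{fill}&\lambda_{i-1}+h_{i-1}&\lambda_i+h_i&1
\end{array}
\]
The names Out, Wait and Back occur with all four types.
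The name In occurs with drain and fill.
The names Ask and Hear occur with the two types that have $\beta=0$.
Counting both phases, this gives $36$ modes.

Cell $L$ has one type, with $\ell=\lambda_{L-1}+h_{L-1}=w+15$, $r=w$ and $b=0$.
It uses the names In, Ask, Hear and Back, so it has $8$ modes.

A cell has one private variable for each mode.
It is in a mode when that variable is $1$ and its other private variables are $0$.
Its value then depends on the \textbf{pattern} $(m_{i-1}\oplus a,\,m_i\oplus a)$:
\[
\begin{array}{l|cccc}
&00&10&11&01\\\hline
\text{In}&b+\ell-3&b-3&&\\
\text{Out}&&b-1&b+r&\\
\text{Wait}&&b+2&b+r+2&b+r+2-\lambda_{i-1}\\
\text{Ask}&b+\ell+5&b+4&&\\
\text{Hear}&b+\ell+7&b+7&&\\
\text{Back}&&b+9&b+r+10&
\end{array}
\]

A cell changes mode by the following \textbf{transitions}, during which its links stay fixed.
A transition keeps the type and phase, except that a star marks a change of phase and a new type is shown in brackets.
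Patterns refer to the old phase.
\[
\begin{array}{l|c|l|c}
\text{transition}&\text{pattern}&\text{condition}&\text{increase}\\\hline
\text{In}\to\text{Out}&10&i<L&2\\
\text{In}\to\text{Ask}&10&i=L&7\\
\text{Out}\to\text{Wait}&11&&2\\
\text{Wait}\to\text{Out}^*[\text{keep}_\beta]&01&&12\\
\text{Wait}\to\text{Ask}&10&\beta=0&2\\
\text{Wait}\to\text{Back}&10&\beta=1&7\\
\text{Ask}\to\text{Hear}&00&&2\\
\text{Hear}\to\text{Back}&10&&2\\
\text{Back}\to\text{In}^*[\text{fill}]&11&i<L,\ \beta=0&2\\
\text{Back}\to\text{In}^*[\text{drain}]&11&i<L,\ \beta=1&2\\
\text{Back}\to\text{In}^*&11&i=L&2
\end{array}
\]
The last column is the increase in the value of the cell.
For the unstarred rows, it can be read off directly.
In the starred rows, the change of phase complements the pattern.
Using $\lambda_{i-1}=\lambda_i+15$ and $h_{i-1}=2h_i$, the old and new values in these four rows are
\begin{gather*}
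(-\beta h_i-\lambda_i-13,\ -\beta h_i-\lambda_i-1),\qquad(10,\ 12),\\
(10-h_i,\ 12-h_i),\qquad(w+10,\ w+12).
\end{gather*}

A transition takes two steps: switch on the variable of the new mode, and then switch off the variable of the old one.
Give the assignment in between the old value plus $1$, so that both steps are improving.
No two transitions involve the same pair of modes, so this is well defined.

Every other assignment to a cell, including each blank entry in the table of values, is \textbf{forbidden}.
Give it a value so negative that no step from an assignment with no forbidden cell to one with a forbidden cell is improving.
A value of $O(L)$ bits suffices.

Initially, all links are $0$ and every cell is in mode In with phase $0$.
Cell $1$ has type drain, and cells $2,\ldots,L-1$ have type fill.

\subsection{The ascents}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
There are $(L+1)+36(L-1)+8<37L$ variables.
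Without the closing constraint, the blocks are the scopes of the cells.
It remains to bound the length of the ascents.

Say that cell $i$ \textbf{holds the token} if $m_{i-1}\neq m_i$, and that the closing constraint holds it if $m_0=m_L$.
Initially, only the closing constraint does.
Call Out, Ask and Back \textbf{sending} modes, and call In, Wait and Hear \textbf{receiving} modes.
The tables give the following facts.

\begin{enumerate}
\item[(a)] The only improving steps of private variables are the forward steps of transitions.
A cell with the token goes from a receiving mode to a sending mode, and stays there.
A cell without it goes from a sending mode to a receiving mode, and stays there.
Neither link of a cell can flip in the middle of a transition.
\item[(b)] In a sending mode, only one link can flip: the left one for Ask, and the right one for Out and Back.
Let $E$ be the cell's level on that side.
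The flip gains $E+1$ in this cell if it gives the token away, and $-E-1$ if it takes the token back.
\item[(c)] In a receiving mode, the token can arrive from the left, or from either side for Wait.
Let $E$ be the cell's level on that side, except that $E=\lambda_{i-1}$ on the left side of Wait.
The flip gains $-E$ in this cell, and undoing it gains $E$.
While the cell holds the token in this mode, its other link cannot flip.
\end{enumerate}

Each link lies in two constraints, and acquiring the token always lowers the value of a constraint.
So a link can have an improving flip only if one of its two constraints holds the token.
Hence there is always exactly one token.

I claim that in every ascent the token makes the following \textbf{laps}.
First, it goes from the closing constraint rightwards to cell $L$.
Let $\beta_i$ be the bit of cell $i<L$ as it passes the token on.
Next, the token goes leftwards from cell $L$ through the cells with $\beta_i=0$, until it reaches the rightmost cell $j$ with $\beta_j=1$.
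Then it goes rightwards to the closing constraint.
In the next lap, each cell $i<j$ has type $\text{keep}_{\beta_i}$, cell $j$ has type drain, and the cells strictly between $j$ and $L$ have type fill.

These are exactly the directions and types that the transitions prescribe, and the first lap has this form of types with $j=1$.
In such a lap, the two cells on a link $m_i$ with $0<i<L$ use the same level for it: $\lambda_i$ if $i<j$, and $\lambda_i+h_i$ if $i\geq j$.
To prove the claim by induction on the link flips, it is enough to show that the token can only pass from a sending mode to a receiving mode, and that each prescribed pass becomes improving.

Suppose that a cell has received the token from another cell at level $E$ and is still in its receiving mode.
Undoing that flip gains $E$ in this cell.
In the other cell, it gains $-E-1$ or $-E$, or is forbidden.
So it is not improving.

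Suppose instead that the holder has reached its sending mode, where passing the token to the next cell on its route gains $E+1$.
If that cell has not yet reached a receiving mode, then the flip is forbidden there or gains $-E-1$ there, so it is not improving.
By~(a), that cell has an improving step until it reaches its receiving mode.
From then on, the pass has total gain $(E+1)-E=1$.

The closing constraint loses $w$ when it takes the token, and gains $w$ when it gives it away.
So taking the token from cell $L$ in mode Back has total gain $1$, and returning it is never improving.
Passing it to cell $1$ has total gain $w-\lambda_0=1$ once that cell is in a receiving mode, and is forbidden before then.
Cell $1$ gains at most $\lambda_0+1=w$ from passing the token leftwards, so that flip is never improving.

This proves the claim, and shows that an improving step exists until a lap in which all $\beta_i$ are $0$.
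Read $\beta_1\cdots\beta_{L-1}$ as a binary number.
It is $2^{L-2}-1$ in the first lap, and it decreases by one from each lap to the next.
So every ascent begins $2^{L-2}$ laps, and each of them begins with a flip of $m_0$.
\end{proof}

Theorems~\ref{thm:cycles} and~\ref{thm:ring} combine into a dichotomy.
Given a graph $G$, form $G^{+k}$ by adding, for each edge $uv$, a set of $k$ new vertices that form a clique with $u$ and $v$.
This makes room for an arbitrary gadget with $k$ private variables on each edge.

\begin{corollary}
\label{cor:dichotomy}
Let $\mathcal G$ be a minor-closed class of graphs, and let $k\geq36$.
Consider the Boolean VCSPs with constraint graph $G^{+k}$ for some $G\in\mathcal G$.
\begin{enumerate}
\item If $\mathcal G$ has bounded circumference, then they all have an ascent of length $O(n^2)$ from every initial assignment.
\item Otherwise, infinitely many of them have an initial assignment from which every ascent has length $2^{\Omega(n)}$.
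\end{enumerate}
\end{corollary}

\begin{proof}
Let $G$ have circumference $c$.
A cycle of $G^{+k}$ either lies in one of the added cliques, or follows a cycle of $G$ with at most $k$ new vertices for each edge.
So it has length at most $(k+1)c$, and Theorem~\ref{thm:cycles} gives the first claim.

If the circumference is unbounded, then $\mathcal G$ contains the cycle $C$ on $L+1$ vertices for every $L\geq2$.
The constraint graph of Theorem~\ref{thm:ring} is a subgraph of $C^{+k}$, which has $(k+1)(L+1)$ vertices.
Supply the missing vertices and edges by constraints that are identically zero.
This does not change the ascents.
\end{proof}

\section{All ascents are long with three-valued cut vertices}
\label{sec:three}

The pairing in Lemma~\ref{lem:return} needs Boolean cut vertices, and so do the theorems.
The five-valued paths of Heimann, Hoang, and Hougardy~\cite{HHH1} show that some restriction on the domains is necessary.
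With slightly larger blocks, three values are already too many.

\begin{proposition}
\label{prop:three}
For every $L\geq1$, there is a VCSP on $3L$ three-valued variables, with blocks of at most four variables, in which every ascent from a designated initial assignment has length $2^{L+1}-2$.
\end{proposition}

\begin{proof}
Take variables $x_i,y_i,z_i\in\mathbb Z_3$ for $1\leq i\leq L$, and let $z_0$ be the constant $0$.
Allow only $x_i-y_i\in\{0,1\}$.
The six allowed pairs form a cycle under single steps.
Number them along this cycle by $p_i\in\mathbb Z_6$, with $p_i=2y_i$ if $x_i=y_i$ and $p_i=2y_i+1$ otherwise.
Define the \textbf{lags}
\[
u_i=(2z_{i-1}-p_i)\bmod6,\qquad v_i=(p_i-z_i)\bmod3,
\]
and allow only $u_i\in\{0,1,2\}$ and $v_i\in\{0,1\}$.

Put $c_i=2^{L-i+2}-2$, so that $c_i=2c_{i+1}+2$ and $c_{L+1}=0$.
Place a constraint of value $-c_iu_i$ on $z_{i-1},x_i,y_i$, and one of value $-(c_i-1)v_i$ on $x_i,y_i,z_i$.
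Give all assignments that are not allowed a prohibitively negative value.
Every block lies in one of the sets $\{z_{i-1},x_i,y_i,z_i\}$.

An allowed step changes one $p_i$ or $z_i$ by $\pm1$, and no lag can wrap around its modulus.
Increasing $p_i$ lowers $u_i$ by one and raises $v_i$ by one.
Increasing $z_i$ lowers $v_i$ by one and, if $i<L$, raises $u_{i+1}$ by two.
Both steps have gain $1$, and their reverses have gain $-1$.
The last nonzero lag in the list $u_1,v_1,\ldots,u_L,v_L$ can always be lowered.
So an ascent through allowed assignments ends only at fitness $0$.

Choose the initial values from left to right so that $u_1=1$ and all other lags are $0$.
The fitness is then $-c_1$, so every ascent has $c_1=2^{L+1}-2$ steps.
\end{proof}

\section{Conclusion}

The analogy between dynamic programming and local search that motivated~\cite{K} holds when a problem is glued together from small pieces along single bits.
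It fails when the pieces share a three-valued variable or form a long ring.
For Boolean VCSPs, bounded treedepth guarantees short ascents because it excludes long cycles, and Corollary~\ref{cor:dichotomy} shows that this is the exact condition for minor-closed classes once gadgets are allowed on the edges.

These short ascents are found with knowledge of the constraints, and familiar algorithms can miss them.
The exponential steepest ascents of Haken and Luby~\cite{HL} arise on a chain of seven-variable gadgets joined by single edges (see~\cite{KVA}).
Theorem~\ref{thm:blocks} gives a linear ascent on this constraint graph for every choice of weights and initial assignment.

Several questions remain.
The function $g$ from the proof of Theorem~\ref{thm:cycles} grows extremely fast, and I do not know its true growth or whether $n^2$ can be replaced by $n$.
Theorem~\ref{thm:ring} uses constraints of high arity, and I have not shown it for binary constraints.
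Finally, Kaznatcheev and Volgering~\cite{KV} conjecture that all Boolean VCSPs of treewidth two have polynomial ascents.
This remains open, although Theorem~\ref{thm:cycles} shows that any family of counterexamples must have unbounded circumference.

\begin{thebibliography}{99}

\bibitem{BB}
U.~Bertel\`e and F.~Brioschi.
On non-serial dynamic programming.
\emph{Journal of Combinatorial Theory, Series A} 14 (1973), 137--148.

\bibitem{BJMMSS}
M.~Bria\'nski, G.~Joret, K.~Majewski, P.~Micek, M.~T. Seweryn, and R.~Sharma.
Treedepth vs circumference.
\emph{Combinatorica} 43 (2023).

\bibitem{CJKMV}
D.~A. Cohen, P.~G. Jeavons, A.~Kaznatcheev, M.~van Marle, and S.~Vazquez Alferez.
Binary constraints on one additional variable can create exponential ascents for local search.
arXiv:2605.12425 (2026).

\bibitem{GH}
J.~Gajarsk\'y and P.~Hlin\v{e}n\'y.
Kernelizing MSO properties of trees of fixed height, and some consequences.
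\emph{Logical Methods in Computer Science} 11(1) (2015).

\bibitem{HL}
A.~Haken and M.~Luby.
Steepest descent can take exponential time for symmetric connection networks.
\emph{Complex Systems} 2 (1988), 191--196.

\bibitem{HHH1}
S.~Heimann, H.~P. Hoang, and S.~Hougardy.
Exponential local search in bounded-occurrence MAX-CSP.
arXiv:2610.16898 (2026).

\bibitem{HHH2}
S.~Heimann, H.~P. Hoang, and S.~Hougardy.
Closing all-exp gaps in local search for the traveling salesman problem and maximum constraint assignment.
arXiv:2610.31513 (2026).

\bibitem{K}
A.~Kaznatcheev.
Local search for valued constraint satisfaction parameterized by treedepth.
arXiv:2405.12410 (2024, revised 2026).

\bibitem{KCJ}
A.~Kaznatcheev, D.~A. Cohen, and P.~G. Jeavons.
Representing fitness landscapes by valued constraints to understand the complexity of local search.
\emph{Journal of Artificial Intelligence Research} 69 (2020), 1077--1102.

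\bibitem{KVA}
A.~Kaznatcheev and S.~Vazquez Alferez.
When is local search both effective and efficient?
In \emph{STACS 2026}, 59:1--59:19.

\bibitem{KV}
A.~Kaznatcheev and W.~Volgering.
All ascents exponential from valued constraint graphs of pathwidth three.
arXiv:2601.16156 (2026).

\bibitem{MS}
L.~Michel and A.~Scott.
Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut.
arXiv:2310.19594 (2024).

\bibitem{MT}
B.~Monien and T.~Tscheuschner.
On the power of nodes of degree four in the local max-cut problem.
In \emph{CIAC 2010}, 264--275.

\bibitem{NO}
J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez.
\emph{Sparsity: Graphs, Structures, and Algorithms}, Chapter~6.
Springer, 2012.

\bibitem{W}
J.~Wojciechowski.
A new lower bound for snake-in-the-box codes.
\emph{Combinatorica} 9 (1989), 91--99.

\end{thebibliography}

\end{document}
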